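# Sharp Size Bounds for State-Variable MIP Formulations of a Ramp-Limited Unit in the UC Problem

Claude

*Autonomous unpublished manuscript*

*Abstract*—Formulations of the unit commitment (UC) problem can be tightened by adding state variables that record on/off patterns, while keeping one power variable per period. This paper determines how far that approach can go. We consider one unit with time-invariant data and no history, whose start-up and shut-down limits lie within one ramp of its minimum output. We allow any number of state variables and count only the inequalities that contain power variables. For every such unit, the fewest inequalities that give the convex hull over $T$ periods is $\lambda^{T}e^{o(T)}$, where $\lambda\ge1$ is the growth rate of the full-rate ramping sequences that fit in an explicit band. The number is exponential exactly when the ramp-up and ramp-down limits sum to less than the band width, and polynomial otherwise. In the exponential case, the smallest worst-case gap per period achievable with $N$ inequalities, for bounded linear objectives, is $\Theta(1/\log N)$. This holds for large $T$ and $T^2\le N\le\lambda_0^T$, for any fixed $\lambda_0\in(1,\lambda)$. The upper bounds are attained by explicit models built from alternating sums of power outputs.

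## NOMENCLATURE

Operator:

- $[\cdot]^+$: $\max(0,\cdot)$.

Constants:

- $T$: number of periods.
- $\underline P,\overline P$: minimum and maximum output, with $\Delta=\overline P-\underline P>0$.
- $T_{\rm on},T_{\rm off}$: minimum up and down times (positive integers).
- $r,q$: normalized ramp limits $P_{\rm up}/\Delta$ and $P_{\rm down}/\Delta$, in $(0,1]$.
- $a,b$: normalized start-up and shut-down limits $(P_{\rm start}-\underline P)/\Delta$ and $(P_{\rm shut}-\underline P)/\Delta$.

Variables:

- $u_t,s_t,d_t$: on/off, start-up and shut-down status.
- $p_t$: normalized output $(P_t-u_t\underline P)/\Delta$, written $\tilde P_t$ in [1].
- $\tau_I$: 1 if $I$ is a maximal on-interval, and 0 otherwise.

## I. INTRODUCTION

Most UC problems are now solved by mixed integer programming (MIP), and the solution time depends heavily on the model chosen for each unit. A good model is both tight and compact. Additional binary variables can reconcile these aims. The minimum up/down polytope needs exponentially many inequalities in the on/off variables [3], but only linearly many once start-up variables are added [4]. The same variables also handle start-up and shut-down capabilities [5].

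Yang, Li, Xu, Zhang and Fang [1] turn this idea into a procedure for ramping. They introduce state variables for the on/off patterns of three periods, tabulate the largest value of a power expression under each pattern, and read off one inequality from each column. Yang, Chen and Dong [2] extend the procedure to windows of any length. This raises the question of whether enough state variables give a polynomial-size convex hull for a ramp-limited unit.

Known results do not settle it. Two-period hulls are given in [6]–[8], and three-period hulls for equal ramp limits in [9]. Pan and Guan [10] treat all horizons when only one ramp direction is imposed. They also treat a common ramp limit equal to the operating range, or to half of it with start-up and shut-down at minimum output. Exponential families of facets appear in [6] and [10], but state variables compress those families to polynomial size (Section II.C). Polynomial-size ideal formulations exist [11], [12], but they use many copies of each power variable.

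We answer the question for every unit satisfying assumption (1) below. There are three contributions.

1) We give an explicit convex hull for any horizon, with both ramp directions and no copies of the power variables. We also identify large classes of its inequalities that can be omitted.

2) We prove a lower bound against all choices of state variables and inequalities. Its exponential rate matches our models for every unit, which gives the exact boundary between polynomial and exponential size.

3) On the exponential side, we show that the best gap per period decreases only as the reciprocal of the logarithm of the size.

Several ideas are borrowed. Formulations without continuous auxiliary variables are related to Minkowski sums by Vielma [13]. Lemmas 2 and 3 are forms of the greedy property of generalized polymatroids, which is used to aggregate storage devices in [14]; we include direct proofs. The lower bound uses a midpoint version of the hiding sets of Kaibel and Weltge [15]. The obstruction behind it, that an aggregate trajectory can demand incompatible allocations among units, also underlies the counterexample of Duan and Li [16] to two particular clustered models. To our knowledge, none of these works gives a size bound for ramping that holds against arbitrary state variables.

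Section II defines the class of formulations. Section III contains the models and the lower bound, Section IV gives examples, and Section V concludes. Two counting lemmas are proved in the Appendix.

## II. THE SINGLE-UNIT PROBLEM AND ITS STATE-VARIABLE FORMULATIONS

### A. Constraints of a single unit

The unit is fixed while $T$ grows, and implicit constants may depend on the unit. As in the theorems of [1], its history is neglected. We make the usual assumption (see, e.g., [8])
$$0\le a\le r,\qquad 0\le b\le q. \tag{1}$$

An interval $I=[h,k]\subseteq[1,T]$ is *admissible* if $h=1$, or $k=T$, or $|I|\ge T_{\rm on}$. A *schedule* is a vector $u\in\{0,1\}^T$ whose maximal on-intervals are admissible and are separated by at least $T_{\rm off}$ off periods.

For admissible $I$, put $C^I_t=0$ outside $I$, and
$$C_t^I=\min\{1,\ a+(t-h)r,\ b+(k-t)q\},\qquad t\in I. \tag{2}$$
The second entry is omitted if $h=1$, and the third if $k=T$. By (1), the ramping constraints
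$$-q\le p_t-p_{t-1}\le r,\qquad t=2,\dots,T, \tag{3}$$
also hold across start-ups and shut-downs, and $C^I$ itself satisfies them. Note that $I\subseteq J$ implies $C^I\le C^J$.

Let $Q_I=\{p\in\mathbb R^T:0\le p\le C^I,\ (3)\}$. The feasible outputs under a schedule $u$ form the polytope
$$Q_u=\sum_I Q_I=\Big\{p:0\le p\le\sum_IC^I,\ (3)\Big\},$$
where the sums run over the maximal on-intervals of $u$. The convex hull of the unit is
$$H=\operatorname{conv}\{(p,u):u\text{ a schedule},\ p\in Q_u\}.$$

### B. State-variable formulations

A *state-variable formulation* consists of a map $\varphi$ from schedules to a real vector space of any finite dimension, together with a system of linear inequalities in $(p,u,z)$. The solution set $R$ of the system must contain every *lifted point* $(p,u,\varphi(u))$ with $p\in Q_u$.

The *size* of the formulation is the number of inequalities with a nonzero coefficient on $p$. State variables, and all constraints among them, are free. The formulation is *exact* if $R$ projects onto $H$. It is *ideal* if $R$ is the convex hull of the lifted points, which implies exactness. Let $N^*(T)$ be the least size of an exact formulation.

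We measure tightness by
$$\operatorname{gap}(R)=\frac1T\sup_{c,c'\in[-1,1]^T}\Big\{\sup_R\,(c\cdot p+c'\cdot u)-\max_H\,(c\cdot p+c'\cdot u)\Big\}. \tag{4}$$

### C. State-of-the-art formulations

With history neglected, the single-unit parts of the classical 1-bin and 3-bin models are state-variable formulations. So are those of 3P-HD and 3P-HD-Pr [1] and of the sliding-window models [2]. Cost variables that are bounded only from below can be assigned large constant values, so they are covered too.

Our upper bounds use the interval variables of [2], [11]:
$$\tau\ge0,\qquad \sum_{[h,k]:\,h\le t\le k+T_{\rm off}}\tau_{[h,k]}\le1,\qquad u_t=\sum_{I\ni t}\tau_I\qquad(1\le t\le T). \tag{5}$$
The packing matrix has consecutive ones in each column. Hence (5) is an integral polytope, and its vertices are the schedules with their interval indicators.

For a linear form $A(p)$, let $\mathrm{UB}_I(A)=\max_{p\in Q_I}A(p)$. The procedure of [1], [2] gives the valid inequality
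$$A(p)\le\sum_I\mathrm{UB}_I(A)\,\tau_I. \tag{6}$$
Together with (5), this one inequality implies every valid 3-bin inequality whose power part is $A$. The exponential families in [6], [10] have only $O(T^2)$ different power parts, so they give no exponential bound on $N^*(T)$.

## III. METHODOLOGY FOR MODELING IN $T$ PERIODS

### A. Ramp walks and the growth rate

A word of length $m$ in the letters "up" and "down" defines a walk with steps $+r$ and $-q$. Its *width* is its largest value minus its smallest. Let $W_m(\beta)$ count the words of length $m$ whose width is less than $\beta$.

If $r/q$ is rational, let $g$ be the largest number of which both $r$ and $q$ are integer multiples, and put
$$f=1-(\lceil1/g\rceil-1)g\in(0,g].$$
The unit is *aligned* if $r/q$ is rational and neither $a\bmod g$ nor $b\bmod g$ lies in the open interval $(0,f)$. From now on,
$$\beta=\begin{cases}1-g&\text{if the unit is aligned,}\\1&\text{otherwise,}\end{cases}\qquad
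\lambda=\begin{cases}\lim_mW_m(\beta)^{1/m}&\text{if }r+q<\beta,\\1&\text{otherwise.}\end{cases} \tag{7}$$

**Lemma 1**: If $r+q\ge\beta$, then $W_m(\beta)\le m+1$. If $r+q<\beta$, then the limit in (7) exists, $\lambda>1$, and $W_m(\beta)\ge\lambda^m$.

The proof is in Appendix A.

### B. Upper bounds of alternating sums

An *alternating sum* is a nonzero linear form in $p$ whose nonzero coefficients, in time order, alternate between $+1$ and $-1$. Either sign may come first.

**Lemma 2**: Every linear form $c\cdot p$ is a nonnegative combination $\sum_j\gamma_jA_j$ of alternating sums, supported within the support of $c$, such that $\mathrm{UB}_I(c\cdot p)=\sum_j\gamma_j\mathrm{UB}_I(A_j)$ for all $I$.

Proof. Put $\pi_t=\sum_{j\ge t}c_j$ for $1\le t\le T+1$. By linear programming duality, $p\in Q_I$ maximizes $c\cdot p$ if and only if there is $\alpha\in\mathbb R^{T+1}$ with $\alpha_1=\pi_1$, $\alpha_{T+1}=\pi_{T+1}$ and
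$$\begin{aligned}\pi_t>\alpha_t&\Rightarrow p_t-p_{t-1}=r,&\qquad \pi_t<\alpha_t&\Rightarrow p_t-p_{t-1}=-q,\\ \alpha_t>\alpha_{t+1}&\Rightarrow p_t=C_t^I,&\alpha_t<\alpha_{t+1}&\Rightarrow p_t=0.\end{aligned}$$
Here $\pi_t-\alpha_t$ is the signed multiplier of (3), and $\alpha_t-\alpha_{t+1}$ is that of the bounds on $p_t$.

For real $\theta$, replace each entry of $\pi$ and $\alpha$ by 1 if it exceeds $\theta$ and by 0 otherwise. All the conditions are preserved. Thus the same $p$ maximizes the form $A^\theta$ with coefficients $\mathbf 1[\pi_t>\theta]-\mathbf 1[\pi_{t+1}>\theta]$. This form is zero or an alternating sum, and it does not depend on $I$. The identity $c\cdot p=\int A^\theta(p)\,d\theta$ is the required finite combination. ∎

Let $A$ be an alternating sum with first period $t_0$ and last period $t_1$. For $t_0<t\le t_1$, call step $t$ *up* if the first term of $A$ at or after $t$ is positive, and *down* otherwise. This gives a word, and a walk $(w_t)_{t_0\le t\le t_1}$ that we normalize by $\min w=0$. A sum with at least two terms is determined by $t_0$ and its word. We call $A$ *confined* if $\max w<1$; in particular, the sums $\pm p_t$ are confined.

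Fix $I$. The *forward trajectory* of $A$ starts from $\vec p_{t_0}=C^I_{t_0}$ if the first term is positive, and from $\vec p_{t_0}=0$ otherwise. It continues by
$$\vec p_t=\begin{cases}\min\{C_t^I,\ \vec p_{t-1}+r\}&\text{on up steps,}\\ [\vec p_{t-1}-q]^+&\text{on down steps.}\end{cases} \tag{8}$$
The *backward trajectory* is defined in the same way after reversing time, which exchanges $r$ and $q$.

Since $C^I$ satisfies (3), both trajectories obey the constraints of $Q_I$ on $[t_0,t_1]$. Any such partial trajectory extends to a point of $Q_I$ by ramping to zero at full rate on both sides.

**Lemma 3**: Both trajectories attain $\mathrm{UB}_I(A)$.

Proof. For $p\in Q_I$, let $U_t$ be the sum of the increments of $p$ over the up steps through $t$, plus $p_{t_0}$ if the first term is positive. Let $V_t=U_t-p_t$. Then $A(p)$ equals $U_{t_1}$ if the last term is positive, and $V_{t_1}$ otherwise. The constraints give
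$$\begin{aligned}\text{up step:}&\quad V_t=V_{t-1},\quad U_t\le\min\{U_{t-1}+r,\ V_{t-1}+C_t^I\},\\ \text{down step:}&\quad U_t=U_{t-1},\quad V_t\le\min\{V_{t-1}+q,\ U_{t-1}\}.\end{aligned}$$
The forward trajectory maximizes both $U_{t_0}$ and $V_{t_0}$, and it satisfies these relations with equality. By induction it maximizes every $U_t$ and $V_t$. The backward case is symmetric. ∎

Now suppose that $A$ has at least two terms, and let $w_i=0$. Then $p_i$ has coefficient $-1$ in $A$. Define
$$\ell_I(i)=\Big[\min_{t_0\le t\le i}(C_t^I-w_t)\Big]^+,\qquad \rho_I(i)=\Big[\min_{i\le t\le t_1}(C_t^I-w_t)\Big]^+, \tag{9}$$
except that $\ell_I(i)=0$ if the first term is negative, and $\rho_I(i)=0$ if the last term is negative. We write $A^{\le i}$ for the part of $A$ in periods up to $i$, and define $A^{<i},A^{\ge i},A^{>i}$ similarly.

**Lemma 4**: If $\rho_I(i)\le\ell_I(i)$, then $\mathrm{UB}_I(A)=\mathrm{UB}_I(A^{\le i})+\mathrm{UB}_I(A^{>i})$. If $\ell_I(i)\le\rho_I(i)$, then $\mathrm{UB}_I(A)=\mathrm{UB}_I(A^{<i})+\mathrm{UB}_I(A^{\ge i})$.

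Proof. Put $v_t=[\vec p_t-w_t]^+$. On an up step, (8) gives $v_t=\min\{v_{t-1},[C_t^I-w_t]^+\}$. On a down step $v_t=v_{t-1}$, because $w_t\ge0$. Since $\vec p_t\le C_t^I$, the same recursion holds there too. Hence $\vec p_i=v_i=\ell_I(i)$. Likewise, the backward trajectory has value $\rho_I(i)$ at $i$.

Assume $\rho_I(i)\le\ell_I(i)$. The forward and backward trajectories of $A^{\le i}$ both maximize $A^{\le i}$, and their values at $i$ are $\ell_I(i)$ and $0$. Some convex combination of them therefore has value $\rho_I(i)$ at $i$. Continue it on $[i,t_1]$ by the backward trajectory of $A$, which maximizes $A^{>i}$ by Lemma 3. The result is feasible and maximizes both parts at once. The other case is symmetric. ∎

### C. The high dimension ideal model

**Theorem 1**: The system consisting of (5), and of (6) for all confined alternating sums, is ideal. Its size is
$$2T+\sum_{m=1}^{T-1}(T-m)\,W_m(1). \tag{10}$$

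Proof. The system is valid, and the count follows from the correspondence between sums and words. Let $(p,u,\tau)$ satisfy the system. We first prove (6) for every alternating sum, by induction on the number of terms.

If $A$ is not confined, choose $i$ and $j$ with $w_i=0$ and $w_j\ge1$. If $j>i$, then $\rho_I(i)=0$ for all $I$. By Lemma 4, inequality (6) for $A$ is the sum of those for $A^{\le i}$ and $A^{>i}$, each of which has fewer terms. The case $j<i$ is symmetric.

By Lemma 2, (6) now holds for every linear form. Write $(u,\tau)$ as a convex combination of schedules $\sigma$ with weights $\mu_\sigma$. The right side of (6) is the maximum of $A$ over the polytope $\sum_\sigma\mu_\sigma Q_\sigma$. Thus $p$ belongs to that polytope, and $(p,u,\tau)$ is a convex combination of lifted points. ∎

*Remark 1*: Three periods carry 14 alternating sums. Twelve correspond to nonnegativity and to the nine expressions tabulated in [1]. The sum $-p_{t-1}+p_t-p_{t+1}$ is redundant by Lemma 4. Under (1), one more inequality therefore completes the power constraints of the three-period hull. By (8), it is
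$$p_{t-1}-p_t+p_{t+1}\le b\,d_t+a\,s_{t+1}+r\,\mathcal T_t^4+q\,\mathcal T_t^7+(1+\min\{r,q\})\,\mathcal T_t^8,$$
where $\mathcal T_t^4,\mathcal T_t^7,\mathcal T_t^8$ indicate the patterns 011, 110 and 111, as in [1]. For equal ramp limits, this left side already appears in [9].

### D. A smaller exact model for aligned units

Let the unit be aligned. The walk of a confined sum then takes values in $\{0,g,\dots,1-f\}$. Call a period $i$ *enclosed* if $w_i=0$ and the walk reaches $1-f$ both before and after $i$. Call the sum *removable* if it has enclosed periods $i\le i'$ with $i'-i+1\ge T_{\rm on}$.

**Theorem 2**: For an aligned unit, the model of Theorem 1 remains exact when the inequalities of all removable sums are deleted. The remaining size is at most $\lambda^Te^{o(T)}$, and it is polynomial in $T$ if $r+q\ge\beta$.

Proof. Fix $(p,u)$ in the projection of the reduced system. Among the vectors $\tau$ that complete it to a solution, choose one maximizing $\sum_I|I|^2\tau_I$. A standard uncrossing argument shows that
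$$\tau_I,\tau_J>0\ \text{ and }\ |I\cap J|\ge T_{\rm on}\quad\Longrightarrow\quad I\subseteq J\ \text{ or }\ J\subseteq I. \tag{11}$$

Indeed, suppose that such $I$ and $J$ are not nested. Both $I\cup J$ and $I\cap J$ are admissible. By (2) and (3), the coordinatewise maximum of a point of $Q_I$ and a point of $Q_J$ lies in $Q_{I\cup J}$, and their minimum lies in $Q_{I\cap J}$. So, for every $A$,
$$\mathrm{UB}_I(A)+\mathrm{UB}_J(A)\le\mathrm{UB}_{I\cup J}(A)+\mathrm{UB}_{I\cap J}(A).$$
Moving a small equal weight from $I$ and $J$ to $I\cup J$ and $I\cap J$ thus preserves (5) and all retained inequalities. It also increases $\sum_I|I|^2\tau_I$, a contradiction.

For this $\tau$ we prove (6) for every alternating sum, again by induction on the number of terms. Unconfined sums split as in Theorem 1. Let $A$ be removable, with enclosed periods $i\le i'$ as in the definition.

At an enclosed period, both quantities in (9) lie in $[0,f]$. Modulo $g$, each number $C_t^I-w_t$ is congruent to $0$, $1$, $a$ or $b$, and none of these residues lies in $(0,f)$. Hence both quantities belong to $\{0,f\}$.

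If $\rho_I(i)\le\ell_I(i)$ for all $I$ in the support of $\tau$, then Lemma 4 splits (6) into two shorter inequalities. The same happens if $\ell_I(i')\le\rho_I(i')$ throughout the support. Otherwise, the support contains intervals $J$ and $I$ with
$$(\ell_J(i),\rho_J(i))=(0,f),\qquad(\ell_I(i'),\rho_I(i'))=(f,0). \tag{12}$$
Then the first and last terms of $A$ are positive. Moreover, $C^J>w$ on $[i,t_1]$ and $C^I>w$ on $[t_0,i']$. Both intervals contain $[i,i']$, so they are nested by (11). The larger one therefore satisfies $C>w$ on all of $[t_0,t_1]$. This contradicts the zero in its pair in (12), and the induction is complete. Theorem 1 now gives $(p,u)\in H$.

It remains to count the retained words. A walk that never reaches $1-f$ has width less than $1-g=\beta$. Any other walk avoids $1-f$ before its first and after its last visit to that value. Between those visits it avoids 0, except within one stretch of fewer than $T_{\rm on}$ periods. So every retained word is a concatenation of at most four words of width less than $\beta$ and at most $T_{\rm on}+2$ single letters. There are polynomially many choices for $t_0$, for the lengths and order of the pieces, and for the single letters. Both size bounds now follow from Lemma 1. ∎

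### E. A lower bound for all state variables

We construct many points outside $H$ that have the same state variables and whose pairwise midpoints are mixtures of lifted points. No valid inequality can then remove two of them.

Let $0<e,e'\le(r+q)/2$ and $e+e'+r\le1$. A *bundle* of length $M$ with margins $e,e'$ is a set $F\subseteq[0,1]^M$ with two properties:

- All $x\in F$ start at the same value $x_1\in\{0,a\}$, have every increment equal to $r$ or $-q$, and end at $x_M=e$.
- For some $m_0\ge1$, all members agree up to period $m_0$ and satisfy $e\le x_t\le1-e'$ for $t>m_0$.

**Lemma 5**: Let $r+q<\beta$ and $1<\lambda_1<\lambda$. There is $\eta>0$ such that, for every sufficiently large $m$, some bundle of length at most $m$ has at least $\lambda_1^m$ members and margins at least $\eta$. For a unit with rational $r/q$ that is not aligned, time may first have to be reversed.

The proof is in Appendix B. Reversing time exchanges $(r,a)$ with $(q,b)$ and changes neither sizes nor gaps.

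**Theorem 3**: Let $r+q<\beta$ and $1<\lambda_0<\lambda$. There are $\kappa>0$ and $T_0$ such that, whenever $T\ge T_0$ and $2\le N\le\lambda_0^T$, every state-variable formulation of size at most $N$ satisfies
$$\operatorname{gap}(R)\ge\frac{\kappa}{\log N}.$$

Proof. Fix $\lambda_1\in(\lambda_0,\lambda)$ and put $K_0=2+\lceil1/q\rceil+T_{\rm off}$. Lemma 5 gives a bundle $F$ with $|F|>\max\{N,2^{T_{\rm on}}\}$ and length
$$M\le\log N/\log\lambda_1+O(1).$$
Since $|F|\le2^{M-1}$, we have $M\ge T_{\rm on}$. For large $T$ we also have $M+K_0\le T$.

*1) The points.* Take a block of $M+K_0$ periods, numbered from 0, and define two schedules on it. Both are off in period 0 and on in periods $1,\dots,M$. Schedule $u^-$ is then off. Schedule $u^+$ stays on through period $M+1+\lceil1/q\rceil$ and is then off. For $t>M$, put
$$y_t=[e+e'+r-(t-M-1)q]^+.$$
This vanishes in the last on period of $u^+$ and afterwards.

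Let $\mu=e/(e+e')$. For $x\in F$, let $p^x$ equal 0 in period 0, $x_t$ in periods $1,\dots,M$, and $\mu y_t$ in later periods. Repeat the block $\lfloor T/(M+K_0)\rfloor$ times, with the same $x$, and fill the rest of the horizon with off periods. Define
$$\bar u=\mu u^++(1-\mu)u^-,\qquad \bar z=\mu\varphi(u^+)+(1-\mu)\varphi(u^-),\qquad Z^x=(p^x,\bar u,\bar z).$$
Every inequality of the formulation that does not contain $p$ holds at every $Z^x$.

*2) Their midpoints.* Let $x\ne x'$ be members of $F$, let $\bar x=(x+x')/2$, and let $t^*>m_0$ be the first period in which they differ. In each block, let $p^+$ and $p^-$ equal 0 in period 0 and $\bar x_t$ for $1\le t<t^*$. Then set
$$p_t^+=\bar x_t+e',\quad p_t^-=\bar x_t-e\quad(t^*\le t\le M),\qquad p_t^+=y_t,\quad p_t^-=0\quad(t>M).$$

The increment of $\bar x$ at $t^*$ is $(r-q)/2$. It has slack $(r+q)/2$ in both directions, so the two shifts respect (3). All values lie in $[0,1]$, and $p_1^\pm\le a$. Furthermore, $p_M^-=0$ and $p^+_{M+1}-p_M^+=r$. Thus $p^\pm\in Q_{u^\pm}$. Since $\mu e'=(1-\mu)e$,
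$$\tfrac12(Z^x+Z^{x'})=\mu\,(p^+,u^+,\varphi(u^+))+(1-\mu)\,(p^-,u^-,\varphi(u^-))\in R.$$
Consequently, each inequality is violated by at most one of the points $Z^x$. As $|F|>N$, some $Z^x$ lies in $R$. Fix this $x$.

*3) A violated inequality.* Work in one block. Put $\omega=p_1$ if $x_1=0$, and $\omega=u_0$ if $x_1=a>0$. Every feasible point of the unit satisfies $\omega\ge0$ and $p_1\le x_1+\omega$. Define
$$\psi=\omega+\sum_{2\le t\le M:\ x_t<x_{t-1}}(p_t-p_{t-1}+q).$$
By (3), every feasible point satisfies $\psi\ge0$ and $p_M\le e+\psi$. Considering the cases $u_{M+1}=0$ and $u_{M+1}=1$, we see that
$$p_{M+1}-(e+r)u_{M+1}-\psi\le0 \tag{13}$$
is valid for $H$. All its variable coefficients lie in $[-1,1]$.

At $Z^x$ we have $\psi=0$, so the left side of (13) equals $\mu e'=ee'/(e+e')\ge\eta/2$. Summing (13) over the blocks gives
$$\operatorname{gap}(R)\ge\frac{\eta}{2T}\Big\lfloor\frac{T}{M+K_0}\Big\rfloor\ge\frac{\eta}{4(M+K_0)}\ge\frac\kappa{\log N}.\qquad∎$$

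The bound carries over to the relative integrality gap $\mathrm{iGap}=(Z_{\rm MIP}-Z_{\rm CR})/Z_{\rm MIP}$ used in [1], where $Z_{\rm MIP}$ and $Z_{\rm CR}$ are the optimal values of a UC instance and of its continuous relaxation.

**Corollary 1**: Under the hypotheses of Theorem 3, model any number $G$ of copies of the unit by $R$. Let the only cost be 1 per online unit and period. There are demands and spinning reserve requirements for which the relaxation is feasible, while the UC instance is either infeasible or has $\mathrm{iGap}\ge\kappa\Delta/(\overline P\log N)$.

Proof. Use the point $Z^x$ from the last proof. Set the demand to $G(\underline P\bar u_t+\Delta p_t^x)$, and choose the reserve so that the required online capacity is $G\overline P\bar u_t$. Assigning $Z^x$ to every unit gives $Z_{\rm CR}\le G\sum_t\bar u_t$.

If the instance is feasible, let $(\hat p,\hat u)\in H$ be the average over the units of an optimal solution. The reserve constraint gives $\hat u\ge\bar u$, and power balance gives $\Delta(p^x-\hat p)=\underline P(\hat u-\bar u)$. So the $\ell_1$ distance between $(\hat p,\hat u)$ and $(p^x,\bar u)$ is $(\overline P/\Delta)\sum_t(\hat u_t-\bar u_t)$. By (13), summed over the blocks, this distance is at least $\kappa T/\log N$. The claim follows because $Z_{\rm MIP}=G\sum_t\hat u_t\le GT$. ∎

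### F. Tightness versus compactness

**Theorem 4**: For every unit satisfying (1), with $\beta$ and $\lambda$ as in (7), the following hold.

1) $\lim_{T\to\infty}N^*(T)^{1/T}=\lambda$. The size $N^*(T)$ is polynomially bounded if $r+q\ge\beta$, and exponential otherwise.

2) Let $r+q<\beta$ and $1<\lambda_0<\lambda$. For large $T$ and $T^2\le N\le\lambda_0^T$, the infimum of the gaps of state-variable formulations of size at most $N$ is $\Theta(1/\log N)$.

Proof. In 1), the upper bounds come from Theorem 2 for aligned units, and from Theorem 1 and Lemma 1 for all other units. An exact formulation has gap zero, so Theorem 3 gives the lower bound. Theorem 3 also gives the lower bound in 2).

The upper bound in 2) is a routine blockwise argument. Let $M=\lfloor\log_2(N/T)\rfloor=\Omega(\log N)$. Impose (5), and (6) for all alternating sums supported within $M$ consecutive periods. This model has size at most $2^MT\le N$.

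Given a solution $(p,u,\tau)$, decompose $(u,\tau)$ into schedules $\sigma$ with weights $\mu_\sigma$. Cut the horizon into blocks of $M$ periods, the last possibly shorter. By Lemma 2, on each block $p$ agrees with a point of $\sum_\sigma\mu_\sigma Q_\sigma$. Concatenating these decompositions gives $p=\sum_\sigma\mu_\sigma p^\sigma$, where $p^\sigma$ satisfies all constraints of $Q_\sigma$ except possibly (3) across block boundaries.

Let $\Gamma$ be the set of periods adjacent to a boundary, and let $r_0=\min\{r,q\}$. Replacing $p_t^\sigma$ by $\min\{p_t^\sigma,\ r_0\operatorname{dist}(t,\Gamma)\}$ gives a point of $Q_\sigma$. This changes at most $2\lceil1/r_0\rceil$ entries per boundary, each by at most 1. Hence the gap is at most $2\lceil1/r_0\rceil/M$. ∎

*Remark 2*: The analysis in [1] assumes $2r<1$ and $2q<1$. Every such unit that satisfies (1) and is not aligned lies on the exponential side of Theorem 4.

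## IV. NUMERICAL EXAMPLES AND ANALYSIS

The values in this section are evaluated from the formulas above; no solver experiments are involved.

Suppose $r=q$ and $2r<\beta$. A word has width less than $\beta$ exactly when it can be traced on a path graph with $n=\lceil\beta/r\rceil$ vertices. So $W_m(\beta)$ is within a factor $n$ of the number of walks of length $m$ on that graph, and
$$\lambda=2\cos\frac{\pi}{\lceil\beta/r\rceil+1}.$$
Table I lists the rates for a unit that needs $K$ periods to cross its operating range. They do not depend on the minimum up and down times.

TABLE I. GROWTH RATE $\lambda$ FOR $r=q=1/K$

| $K$ | 2 | 3 | 4 | 5 | 6 | 12 |
|---|---|---|---|---|---|---|
| $a,b\in\{0,r\}$ (aligned) | 1 | 1 | 1.414 | 1.618 | 1.732 | 1.932 |
| $0<a<r$ or $0<b<r$ | 1 | 1.414 | 1.618 | 1.732 | 1.802 | 1.942 |

The aligned entry for $K=2$ agrees with the compact hull in [10]. At $K=3$ and $b=0$, moving the start-up limit slightly above minimum output changes the required size from polynomial to exponential.

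For $K=4$ and $a=b=0$, a bundle with $e=e'=1/4$ is
$$4x=(0,1,2,*,2,*,2,\dots,*,2,1),$$
where each of $m$ stars is independently 1 or 3. Its length is $2m+4$. Place it just before period $T$, and keep the unit on with $p_t=0$ in any earlier periods. Let $u^+$ be always on, let $u^-$ be off only in period $T$, and set $p_T^x=3/8$.

Steps 2) and 3) of the proof of Theorem 3 apply to these points, and give
$$N^*(T)\ge2^{\lfloor(T-5)/2\rfloor}\qquad(T\ge5).$$
For a week of hourly periods, an exact state-variable formulation of this one unit needs at least $2^{81}$ inequalities.

## V. CONCLUSION

For a time-invariant unit without history, whose start-up and shut-down limits are within one ramp of minimum output, we determined the exponential growth rate of the smallest exact state-variable formulation. The tabulation procedure of [1], [2] attains this rate when it is applied to the alternating sums selected in Theorems 1 and 2. No other choice of state variables lowers the rate.

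When $r+q<\beta$, every polynomial-size formulation of this kind leaves a worst-case gap of $\Omega(1/\log T)$ per period. For these units, a polynomial-size exact linear model must use auxiliary variables that depend on the dispatch, as the models of [11], [12] do.

## APPENDIX A. PROOF OF LEMMA 1

Both appendices use the following *steering rule* for a band $B=[\xi,\xi+r+q)$: from the value $x$, step down if $x\ge\xi+q$, and step up otherwise. From outside $B$, the rule moves monotonically into $B$. On $B$ it acts as rotation by $r$ modulo $r+q$. This has two consequences:

- If $r/q$ is irrational, the walk meets any given subinterval of $B$ of positive length within a number of steps that is bounded over all starting points in $[0,1]$.
- If $r/q$ is rational, the walk cycles through all $(r+q)/g$ points of $B$ that are congruent to $x$ modulo $g$.

Let $r+q\ge\beta$. A walk with minimum 0 and width less than $\beta$ lies in $[0,r+q)$. Each point of that interval has exactly one possible successor and one possible predecessor within it. The word is therefore determined by any one time at which the minimum occurs, so $W_m(\beta)\le m+1$.

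Let $r+q<\beta$. Start at 0 and follow the rule with $\xi=0$, but allow either step at points of $[q,\beta-r)$. All resulting walks stay in $[0,\beta)$. By the two facts above, a choice occurs at least once every $D$ steps, for some constant $D$. Hence $W_m(\beta)\ge2^{\lfloor m/D\rfloor}$.

Also $W_{m+m'}(\beta)\le W_m(\beta)W_{m'}(\beta)$. By Fekete's lemma, the limit in (7) exists and equals $\inf_mW_m(\beta)^{1/m}$. It is at least $2^{1/D}>1$. ∎

## APPENDIX B. PROOF OF LEMMA 5

It suffices to find $\lambda_2>\lambda_1$ and, for all large $m$, a bundle of length at most $m+O(1)$ with at least $\lambda_2^m$ members and margins bounded away from zero.

*1) Rational ratio.* There are two cases.

- If the unit is aligned, put $e=g$ and $e'=f$, and begin with $x_1=0$, $x_2=r$.
- Otherwise, after reversing time if necessary, $a\bmod g\in(0,f)$. Put $e=a\bmod g$ and $e'=f-e$, and begin with $x_1=a$.

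In both cases $e,e'\le g\le(r+q)/2$. The levels $e,e+g,\dots,1-e'$ number $n=\lceil\beta/g\rceil>(r+q)/g$. It follows that $e+e'+r\le1$, and that the last value specified above is one of these levels.

Any $(r+q)/g$ consecutive levels form a cycle under the steering rule. These cycles overlap, so every level can be reached from every other in at most $n$ steps without leaving the levels.

Every word of width less than $\beta$ can be traced on these levels. At least $W_m(\beta)/n^2\ge\lambda^m/n^2$ words of length $m$ have tracings with a common first level and a common last level. Prepend one common path from the beginning specified above, and append one common path to the level $e$. The result is the required bundle.

*2) Irrational ratio.* Here $\beta=1$. Choose $\delta>0$ with $\delta<\min\{r,q\}$ and $r+q+2\delta\le1$. Let $n$ be the least positive value of $i+j$ over nonnegative integers $i,j$ with $|ir-jq|<\delta$. Since $r/q$ is irrational, $n\to\infty$ as $\delta\to0$. We may therefore fix $\delta$ so that
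$$\lambda\,(n+1)^{-2/n}>\lambda_1. \tag{14}$$

We first move the walks away from the generation limits. Trace a word of length $m$ and width less than 1 with minimum 0. Call an interior time *low* if its value is below $\delta$, and *high* if its value is above $1-\delta$. No two such times are adjacent.

A low time is entered by a down step and left by an up step. Exchanging these steps raises its value by $r+q$, into $[\delta,1-\delta]$, and changes no other value. The opposite exchange repairs a high time. Perform all these exchanges, and delete the first and last letters. This gives a word of length $m-2$ traced in $[\delta,1-\delta]$.

The original word can be recovered from the new word, the two deleted letters and the set of repaired times. Any $n$ consecutive times contain at most one low time and at most one high time. Hence we obtain at least
$$\frac{\lambda^m}{4(n+1)^{2\lceil m/n\rceil}}$$
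distinct words.

Divide $[0,1]$ into $\lceil2/\delta\rceil$ equal cells. At the cost of a factor at most $m\lceil2/\delta\rceil$, keep only words whose tracings start in the same cell and that have the same number of up steps. When started at any one point of that cell, all these words stay in $[\delta/2,1-\delta/2]$ and end at a common value.

For the prefix, start at $x_1=0$ and steer into that cell, using a band inside $[0,1]$ that overlaps it in positive length. For the suffix, apply the steering rule with $\xi=\delta/4$, and stop at the first value $e\in[\delta/4,\delta/2)$. Both pieces have length bounded independently of $m$.

Put $e'=\delta/2$. After the prefix, all values lie in $[e,1-e']$. Also $\delta/4\le e,e'\le(r+q)/2$ and $e+e'+r\le1$. We have a bundle, and (14) gives the required number of members. ∎
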